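# ON THE SMALLEST FINITE COUPLINGS OF A GAUSSIAN KERNEL

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $Z\subset\mathbb R^d$ be compact, and let $W$ be the integral of the pointwise maximum of the densities of $\mathcal N(z,I)$, $z\in Z$. Any coupling of these distributions takes at least $W$ distinct values on average. We construct one which never takes more than $12W$ values, whatever the set and the dimension. If $d\ge3$ and $Z$ is a union of balls of radius $c_0/\sqrt d$, with $c_0$ an absolute constant, we attain the lower bound exactly. In contrast, there are finite sets with $W$ arbitrarily large on which the Simple Field Coupler of Breyer and Roberts, run from the past with any admissible proposal, takes at least a constant times $W\log W$ values on average.

## 1. INTRODUCTION

This paper asks how few values are needed to realize one step of a Gaussian random walk from all points of a given set at once. Let $Z\subset\mathbb R^d$ be nonempty and compact, let $\varphi$ be the standard Gaussian density, and put $p(z,y)=\varphi(y-z)$. By a *field* we mean a jointly measurable family $(\mathfrak X(z):z\in Z)$ on a complete probability space, with $\mathfrak X(z)$ of density $p(z,\cdot)$.

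Breyer and Roberts (2002) call a field *finitely coupled* if its range $\mathfrak X(Z)$ is a.s. finite. They produce such fields, for a large class of kernels, by running independence samplers with shared proposals from the past. Their bound on $|\mathfrak X(Z)|$ is a random variable with geometric tails. Since $|\mathfrak X(Z)|$ counts the paths which a perfect simulation algorithm must follow afterwards, one would like to know how far it can be reduced.

There is a simple obstruction. Write

$$(1)\qquad \bar p(y)=\sup_{z\in Z}p(z,y),\qquad W=W(Z)=\int\bar p(y)\,dy\ \ge 1 .$$

If $Z$ is finite, partition $\mathbb R^d$ into sets $V_z$ on which $p(z,\cdot)=\bar p$. Those values $\mathfrak X(z)$ which fall in their own $V_z$ are distinct, and their mean number is $W$. Passing to the limit along a dense sequence gives, for every $Z$ and every field,

$$(2)\qquad \mathbb E|\mathfrak X(Z)|\ge W(Z).$$

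**Definition 1.** *A field is* tight *if equality holds in* (2).

**Two points, intervals and boxes.** When $|Z|=2$, a tight field is a maximal coupling. Wilson's (2000) layered multishift coupler is tight on an interval of length $\ell$, where $W=1+\ell/\sqrt{2\pi}$, and always takes fewer than $2+\ell/2.35$ values there. Applied to each coordinate independently, it is tight on boxes. On other sets, a coordinatewise coupler can have arbitrarily large mean range while $W$ stays bounded (see Section 5).

**General families.** On finite alphabets, Makur and Singh (2023) show that (2) is attained when the pointwise second largest of the densities has total mass at most one. Phan et al. (2026) study the least mean range for finitely many distributions, and bound it using Poisson matching (Angel and Spinka, 2019; Li and Anantharam, 2021). Cubitt et al. (2011) show that $\lceil W\rceil$ messages simulate a finite channel exactly, provided that non-signalling correlations are available. A coupling corresponds to the weaker resource of shared randomness. In the Gaussian case, Mourtada (2023) determines $\log W$ up to constant factors from the metric structure of $Z$.

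We show that for Gaussian kernels (2) is the only obstruction, up to an absolute constant. Theorem 5 gives a field with at most $12W$ values, for every compact $Z$ in every dimension. Theorem 7 gives a tight field with at most $\lceil W\rceil$ values when $d\ge3$ and $Z$ is a union of balls of radius $c_0/\sqrt d$. Neither result assumes convexity. Theorem 8 shows that on suitable finite sets the Simple Field Coupler and Poisson matching both lose a factor of order at least $\log W$, so a different construction is needed. Finally, Section 6 shows that no dimension-free bound holds for increments uniform on a ball.

## 2. A FIELD COUPLER WITH A DEADLINE

In this section $p(z,y)$ may be any jointly measurable transition density. Suppose given a measurable partition $C_1,\dots,C_N$ of $Z$, probability densities $\theta,\nu_1,\dots,\nu_N$, a constant $\gamma$ and a measurable function $\epsilon>0$, such that

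$$(3)\qquad \epsilon(z)\nu_i\le p(z,\cdot)\le\gamma\theta,\qquad z\in C_i .$$

As in the multigamma couplers of Murdoch and Green (1998), we set aside the component $\epsilon(z)\nu_i$. The remainder is sampled in horizontal slices, one slice for each proposal. Harsha et al. (2010) use such slices from the bottom upwards. We take them from the top downwards.

For $z\in C_i$, define

$$w_z=\frac{p(z,\cdot)-\epsilon(z)\nu_i}{\theta},\qquad r_z(\ell)=\epsilon(z)+\int(w_z\wedge\ell)\,\theta ,$$

with $0/0=0$. Thus $r_z$ increases from $\epsilon(z)$ at $\ell=0$ to $1$ at $\ell=\gamma$. Define levels, depending on $z$, by $\ell_0=\gamma$ and $\ell_k=(\ell_{k-1}-r_z(\ell_{k-1}))^+$. The *Threshold Coupler* with deadline $n$ is the following procedure.

**(TC-1):** Draw independent variables $\Phi_1,\dots,\Phi_n\sim\theta$, $\ \xi_1,\dots,\xi_n\sim U[0,1]$, and $\Psi_i\sim\nu_i$ for $i\le N$.

**(TC-2):** Put $\mathfrak X(z)=\Phi_k$ for the first $k\le n$ such that

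$$\xi_k\,r_z(\ell_{k-1})<\big(w_z(\Phi_k)\wedge\ell_{k-1}\big)-\big(w_z(\Phi_k)\wedge\ell_k\big).$$

**(TC-3):** If there is no such $k$ and $z\in C_i$, put $\mathfrak X(z)=\Psi_i$.

**Proposition 2.** *Assume* (3), *and suppose that $n\ge\int_0^\gamma d\ell/r_z(\ell)$ for all $z$. Then $\mathfrak X(z)$ has density $p(z,\cdot)$ for every $z$, and $|\mathfrak X(Z)|\le n+N$.*

*Proof.* Fix $z\in C_i$. The right side of the $k$th test is at most $\ell_{k-1}-\ell_k\le r_z(\ell_{k-1})$, so the test fails with probability $r_z(\ell_k)/r_z(\ell_{k-1})$. The first $k$ tests therefore all fail with probability $r_z(\ell_k)$. It follows that the $k$th proposal contributes $(w_z\wedge\ell_{k-1}-w_z\wedge\ell_k)\theta$ to the density of $\mathfrak X(z)$.

If $\ell_n>0$, each of the $n$ intervals $[\ell_k,\ell_{k-1}]$ has length $r_z(\ell_{k-1})$ and contributes at least $1$ to $\int d\ell/r_z$. The interval $[0,\ell_n]$ adds a positive amount, contradicting the hypothesis. Hence $\ell_n=0$. The proposals then contribute $w_z\theta$ in total, and (TC-3) contributes $\epsilon(z)\nu_i$. $\square$

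If $\epsilon<1$ is constant, concavity gives $r_z(\ell)\ge\epsilon+(1-\epsilon)\ell/\gamma$, so we may take $n=\lceil\gamma\log(1/\epsilon)/(1-\epsilon)\rceil$. For Gaussian kernels we shall obtain both $n=O(W)$ and $N=O(W)$.

## 3. GENERATING FIELDS WITH SMALL RANGE

We return to $p(z,y)=\varphi(y-z)$. From now on, $G$ is a standard Gaussian vector, while $\varphi_1$ and $Q$ are the density and upper tail of $\mathcal N(0,1)$. For $z\in Z$, put

$$\Lambda_z(g)=\log\frac{\bar p(z+g)}{\varphi(g)}=\max_{x\in Z}\Big(\langle x-z,g\rangle-\tfrac12|x-z|^2\Big)\ge0,$$

and let $F_z(s)=\mathbb P(\Lambda_z(G)>s)$. Note that $\mathbb Ee^{\Lambda_z(G)}=W$. We shall also use the truncated moments

$$(4)\qquad m_z(s)=\mathbb Ee^{\Lambda_z(G)\wedge s}=\int\big(\bar p\wedge e^sp(z,\cdot)\big)=1+\int_0^se^tF_z(t)\,dt .$$

The first lemma says that a maximum of log-likelihood ratios against distant alternatives cannot have a rapidly falling tail. It matters that the rate $3/4$ is below $1$. The proof uses the disjoint prisms of Nazarov (2003).

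**Lemma 3.** *Let $u>0$, let $v_1,\dots,v_k$ be distinct vectors with $|v_j|^2\ge2u$, and put $M(g)=\max_j(\langle v_j,g\rangle-|v_j|^2/2)$. Then*

$$\mathbb P(M(G)>0)\le e^{1+3u/4}\,\mathbb P(M(G)>u).$$

*Proof.* For $s\ge0$, write $\omega_j=v_j/|v_j|$ and $h_j=|v_j|/2+s/|v_j|$. The set $K_s=\{M\le s\}$ is the intersection of the half-spaces $\langle\omega_j,g\rangle\le h_j$. Let

$$B_j=\{x\perp\omega_j:\ x+h_j\omega_j\in K_s\},$$

and let $a_j$ be the standard Gaussian measure of $B_j$ in $\omega_j^\perp$. The index attaining $M(G)$ is a.s. unique. Conditioning on $\langle\omega_j,G\rangle$ for each $j$ shows that $M(G)$ has density

$$f(s)=\sum_j a_j\,\varphi_1(h_j)/|v_j| .$$

The prism $\{x+h\omega_j:x\in B_j,\ h>h_j\}$ lies outside $K_s$, and the point of $K_s$ nearest to $x+h\omega_j$ is $x+h_j\omega_j$. A point of the prism thus determines the pair $(\omega_j,h_j)$. These pairs are distinct for all but finitely many $s$. For such $s$ the prisms are disjoint, and

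$$\mathbb P(M(G)>s)\ge\sum_ja_j\,Q(h_j).$$

Now $\varphi_1(h)\le(h+1/h)Q(h)$ for $h>0$, and $h_j\ge|v_j|/2$. Hence, for almost every $s\ge0$,

$$\frac{f(s)}{\mathbb P(M(G)>s)}\le\max_j\Big(\frac12+\frac{s+2}{|v_j|^2}\Big)\le\frac12+\frac{s+2}{2u}.$$

Integrating over $[0,u]$ gives the result. $\square$

We next partition $Z$ at a scale which varies from point to point. The scale will have the form

$$(5)\qquad u(z)=\min\{u\ge u_0:\ F_z(u)\le c\,e^{-\alpha u}\},\qquad u_0\ge1,\quad c>0,\quad 0<\alpha\le1 .$$

The set in (5) is nonempty, because $\mathbb Ee^{\Lambda_z(G)}<\infty$ forces $e^uF_z(u)\to0$. By Fatou's lemma, $(z,u)\mapsto F_z(u)$ is lower semicontinuous. The minimum is therefore attained, and $u(\cdot)$ is lower semicontinuous.

**Lemma 4.** *Let $u(\cdot)$ be given by* (5). *There are points $z_1,\dots,z_N\in Z$, Borel partitions $(C_i)$ of $Z$ and $(V_i)$ of $\mathbb R^d$, and Borel sets $D_i\subset\mathbb R^d$ such that, with $u_i=u(z_i)$,*

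$$(6)\qquad \mathbb P(z_i+G\notin V_i)\le e^{1+3u_i/4}F_{z_i}(u_i),\qquad \mathbb P(z_i+G\notin D_i)=F_{z_i}(u_i),$$

$$(7)\qquad p(z,y)\ge e^{-3u(z)}p(z_i,y)\quad\text{for } z\in C_i,\ y\in D_i .$$

*Proof.* We make a greedy selection of Vitali type. Start with $Z_1=Z$. While $Z_i$ is nonempty, let $z_i$ minimize $u$ on $Z_i$, and put

$$C_i=\{z\in Z_i:|z-z_i|^2<2u(z)\},\qquad Z_{i+1}=Z_i\setminus C_i .$$

By lower semicontinuity, each $Z_i$ is compact and the minimum exists. For $i<j$ we have $|z_i-z_j|^2\ge2u_j\ge2u_i\ge2$, so the procedure terminates.

Let $(V_i)$ be the Voronoi partition generated by the $z_i$. The first part of (6) is trivial if $N=1$. Otherwise, apply Lemma 3 to the vectors $z_j-z_i$, $j\ne i$, with $u=u_i$. Here $M\le\Lambda_{z_i}$, and up to a null set $z_i+G\notin V_i$ exactly when $M(G)>0$. This proves the first part of (6).

The second part holds, by symmetry of $G$, for $D_i=\{z_i+g:\Lambda_{z_i}(-g)\le u_i\}$. Finally, take $z=z_i+v\in C_i$ and $y=z_i+g\in D_i$. Since $u_i\le u(z)$,

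$$\log\frac{p(z,y)}{p(z_i,y)}=-\Big(\langle v,-g\rangle-\tfrac12|v|^2\Big)-|v|^2\ge-\Lambda_{z_i}(-g)-2u(z)\ge-3u(z).\qquad\square$$

**Theorem 5.** *For every $d\ge1$ and every nonempty compact $Z\subset\mathbb R^d$, there is a field with $\mathfrak X(z)\sim\mathcal N(z,I)$ which always takes at most $12\,W(Z)$ values.*

*Proof.* Apply Lemma 4 with

$$u(z)=\min\{u\ge1:F_z(u)\le\tfrac12e^{-1-3u/4}\}.$$

By (6), $\int_{V_i}\bar p\ge\mathbb P(z_i+G\in V_i)\ge1/2$. Summing over $i$ gives $N\le2W$.

Let $\nu_i$ be $p(z_i,\cdot)$ conditioned on $D_i$. This set has probability at least $1-e^{-7/4}/2>2/e$. By (7), the bounds (3) hold with

$$\epsilon(z)=(2/e)\,e^{-3u(z)},\qquad\theta=\bar p/W,\qquad\gamma=W .$$

It remains to find the deadline. Fix $z\in C_i$ and write $u=u(z)$. For $s\ge0$,

$$(8)\qquad r_z(We^{-s})=\int p(z,\cdot)\wedge\big(e^{-s}\bar p+\epsilon(z)\nu_i\big)\ge\max\{e^{-s}m_z(s),\ \epsilon(z)\}.$$

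For $s\le1$ we have $m_z(s)\ge1\ge(2/e)e^{s/4}$. For $1\le t<u$, the definition of $u$ gives $e^tF_z(t)>e^{t/4}/(2e)$. Hence by (4),

$$m_z(s)\ge(2/e)\,e^{(s\wedge u)/4},\qquad s\ge0 .$$

Substitute $\ell=We^{-s}$, use (8), and split the integral at $s=u$ and $s=13u/4$:

$$\begin{aligned}\int_0^W\frac{d\ell}{r_z(\ell)}&\le\frac{eW}2\int_0^\infty\min\{e^{-(s\wedge u)/4},\ e^{3u-s}\}\,ds\\&=\frac{eW}2\Big(4+\big(\tfrac94u-3\big)e^{-u/4}\Big)\le\frac{eW}2\big(4+9e^{-4/3}\big)<9W .\end{aligned}$$

The maximum over $u$ occurs at $u=16/3$. Proposition 2 now applies with $n=\lceil9W\rceil\le10W$, and $n+N\le12W$. $\square$

In the language of channel simulation, a sender and a receiver with shared randomness can reproduce the Gaussian channel on the input set $Z$ exactly, using a message of fixed length $\lceil\log_2(12W)\rceil$ bits. By (2), at least $\log_2W$ bits are necessary.

**Example: Langevin proposals.** Consider the kernel of $b(z)+\sigma G$ on a compact set $Z$, where $b$ is continuous and $\sigma$ is a constant invertible matrix. Theorem 5 applied to $\sigma^{-1}b(Z)$ determines the least possible range within a factor $12$, whatever the drift.

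**Example: Scale mixtures.** Let the increment of a random walk be $\sigma G$, with $\sigma>0$ an independent random scalar, and let $q$ be its density. This includes the multivariate Student laws. Draw $\sigma$ and round it down to an integer power $\sigma'$ of $(13/12)^{1/d}$. Apply Theorem 5 at scale $\sigma'$, and add a common independent $\mathcal N(0,(\sigma^2-\sigma'^2)I)$ vector.

The Gaussian density at scale $\sigma'$ is at most $13/12$ times that at scale $\sigma$. At every scale, the supremum in (1) is attained at a point of $Z$ nearest to $y$. The mean range is therefore at most $13\int\sup_zq(y-z)\,dy$.

## 4. ATTAINING THE LOWER BOUND

A tight field can waste no proposals. We shall therefore draw a random set $S$ of intensity exactly $\bar p$, and let each $z$ inspect all of $S$ before choosing. We use the following theorem of Artstein (1983). If $S$ is a random nonempty compact subset of $\mathbb R^d$, and $P$ is a probability measure with

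$$(9)\qquad \mathbb P(S\cap A=\emptyset)\le P(A^c)\quad\text{for all Borel }A,$$

then $S$ can be coupled with a variable $X\sim P$ so that $X\in S$ a.s.

**Proposition 6.** *Suppose that there is $L\ge20$ such that, for every $z\in Z$,*

$$(10)\qquad F_z(s)\ge e^{-s}\ \text{ on }[0,L],\qquad F_z(s)\ge9e^{-s}\ \text{ on }[L/2,L].$$

*Then there is a tight field which always takes at most $\lceil W\rceil$ values.*

*Proof.* Apply Lemma 4 with $u(z)=\min\{u\ge L:F_z(u)\le9e^{-u}\}$. By (10) and minimality,

$$(11)\qquad F_z(s)\ge e^{-s}\ \text{ on }[0,u(z)),\qquad F_z(s)\ge9e^{-s}\ \text{ on }[u(z)/2,u(z)).$$

*The random set.* Let $f_i$ be the restriction of $\bar p\wedge2p(z_i,\cdot)$ to $V_i\cap D_i$. By (4), (6) and (10),

$$\int f_i\ge m_{z_i}(\log2)-2\big(9e^{1-u_i/4}+9e^{-u_i}\big)\ge1+\log2-18(e^{-4}+e^{-20})>1 .$$

Put $\nu_i=f_i/\int f_i$. Since the $V_i$ are disjoint, and by (7),

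$$(12)\qquad \sum_{i\le N}\nu_i\le\bar p,\qquad \nu_i\le2e^{3u(z)}p(z,\cdot)\quad\text{for }z\in C_i .$$

In particular $N\le W$. Let $n=\lceil W\rceil$, and divide $\bar p-\sum_{i\le N}\nu_i$ into $n-N$ equal parts $\nu_{N+1},\dots,\nu_n$, each of mass at most one. (If $n=N$, this remainder vanishes.) Draw independent points $Y_k$ with densities $\nu_k$, the point being absent with probability $1-\int\nu_k$. The set $S$ of points present satisfies $1\le|S|\le n$ and $\mathbb E|S|=W$.

*Verification of* (9). We use the same symbols for densities and their measures. Fix $z\in C_i$ and a Borel set $A$. Write $u=u(z)$ and $b=\mathbb P(z+G\notin A)$. By independence,

$$(13)\qquad \mathbb P(S\cap A=\emptyset)=\prod_k\big(1-\nu_k(A)\big)\le\min\big\{e^{-\bar p(A)},\ \nu_i(A^c)\,e^{1-\bar p(A)}\big\}.$$

Moreover,

$$\bar p(A)=\mathbb E\big[e^{\Lambda_z(G)};\ z+G\in A\big]\ge1-b+\int_0^\infty e^s\big(F_z(s)-b\big)^+ds .$$

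If $b\ge e^{-u}$, the first part of (11) gives

$$\bar p(A)\ge1-b+\int_0^{\log(1/b)}(1-be^s)\,ds=\log(1/b),$$

so the first bound in (13) is at most $b$. If $b<e^{-u}$, the second part of (11) gives $\bar p(A)\ge(9-1)u/2=4u$. By (12), the second bound in (13) is then at most $2e^{1-u}b\le b$. Thus (9) holds with $P=\mathcal N(z,I)$.

*Measurable choice.* Replace absent points by $Y_1$, and write $Y=(Y_1,\dots,Y_n)$. Let $\mathcal A$ be the set of functions $a(Y)$ with values in the probability simplex of $\mathbb R^n$. With the weak $L^2$ topology, $\mathcal A$ is compact and metrizable. Consider the pairs $(z,a)$ such that

$$\mathbb E\sum_ka_k(Y)f(Y_k)=\mathbb Ef(z+G)\quad\text{for all bounded continuous }f .$$

They form a closed subset of $Z\times\mathcal A$, and by Artstein's theorem its section over each $z$ is nonempty. Such a set has a Borel selector $z\mapsto a^z$ (Kuratowski and Ryll-Nardzewski, 1965). To obtain a jointly measurable version of $a^z(Y)$, take conditional expectations along a generating, increasing sequence of finite partitions, and use their limit where it exists and $(1,0,\dots,0)$ elsewhere.

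With one further uniform variable, put $\mathfrak X(z)=Y_k$ with probability $a^z_k(Y)$. This is a field with range contained in $S$. Hence $\mathbb E|\mathfrak X(Z)|\le W$, and (2) gives equality. $\square$

Condition (10) holds as soon as $Z$ is slightly thick near each of its points.

**Theorem 7.** *There is an absolute constant $c_0$ with the following property. Let $d\ge3$, and let the compact set $Z\subset\mathbb R^d$ be a union of closed balls of radius $c_0/\sqrt d$. Then there is a field with $\mathfrak X(z)\sim\mathcal N(z,I)$ such that*

$$\mathbb E|\mathfrak X(Z)|=W(Z),\qquad|\mathfrak X(Z)|\le\lceil W(Z)\rceil\ \text{ always}.$$

*By* (2), *both quantities are the least possible.*

*Proof.* We verify (10). Since $e^s\,\mathbb P(\chi_3^2>2s)\to\infty$, we can fix $L\ge20$ such that $\mathbb P(\chi^2_3>2s)\ge20e^{-s}$ for $s\ge L/2$.

Let $z\in Z$ and $0<\rho\le c_0/(2\sqrt d)$. There is a unit vector $\omega$ such that $Z$ contains the ball of radius $\rho$ centred at $z+\rho\omega$. Therefore

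$$\Lambda_z(g)\ge\lambda(g):=\max_{|v-\rho\omega|\le\rho}\big(\langle v,g\rangle-\tfrac12|v|^2\big).$$

Write $g=x\omega+y$ with $y\perp\omega$. On the sphere $|v-\rho\omega|=\rho$, the function being maximized equals $\langle v,g-\rho\omega\rangle$. Thus $\lambda(g)\ge\rho\big(\sqrt{(\rho-x)^2+|y|^2}-(\rho-x)\big)$, and

$$(14)\qquad \lambda(g)\le s\quad\Longrightarrow\quad|y|^2\le s\big(2+2|x|/\rho+s/\rho^2\big).$$

*Large dimensions.* Take $\rho=2L/\sqrt d$, which is allowed if $c_0\ge4L$. For Gaussian $g$ and $d\ge4$, the components $x$ and $y$ are independent and $\mathbb E|y|^{-2}=1/(d-3)$. For $s\le L$, Markov's inequality and (14) give

$$\mathbb P(\lambda(G)\le s)\le s\,\frac{2+\sqrt d/L+d/(4L)}{d-3}\le\frac s{2L},$$

once $d\ge d_0$, an absolute constant. So $F_z(s)\ge1-s/(2L)$ on $[0,L]$, which implies (10).

*Dimensions $3\le d<d_0$.* It suffices to obtain (10) for all large $\rho$ in each fixed dimension, and then to enlarge $c_0$. Suppose first that $0<s\le1/8$ and $\rho\ge10$. The choice $v=\sqrt{2s}\,\omega$ shows that $\lambda(g)\le s$ forces $x\le\sqrt{2s}\le1/2$. Also $\mathbb P(|y|^2\le r)\le r/2$, because $d-1\ge2$. By (14),

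$$\mathbb P(\lambda(G)\le s)\le s\Big(1-Q(\tfrac12)+\frac1\rho+\frac s{2\rho^2}\Big)\le0.8\,s\le1-e^{-s}.$$

This also covers $s=0$, by monotonicity.

As $\rho\to\infty$, the balls fill a half-space, and $\lambda(g)$ increases to $((x^+)^2+|y|^2)/2$. The limit law is continuous, so the tails converge uniformly. The limiting tail at $s$ is at least

$$\tfrac12e^{-s}+\tfrac12\mathbb P(\chi_3^2>2s).$$

This is strictly larger than $e^{-s}$ on $[1/8,L]$, and at least $10e^{-s}$ on $[L/2,L]$. Hence (10) holds for large $\rho$. $\square$

**Example: Random walk from a convex body.** For convex $Z$, the number $W$ is the Wills functional of $Z/\sqrt{2\pi}$ (Hadwiger, 1975; see Mourtada, 2023). Let $d\ge3$, let the increments be $\mathcal N(0,\sigma^2I)$, and let the convex body $Z$ be a union of balls of radius $c_0\sigma/\sqrt d$. Then the least mean range is exactly

$$\sum_{j=0}^d\frac{\mathcal V_j(Z)}{(2\pi\sigma^2)^{j/2}},$$

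where the $\mathcal V_j$ are the intrinsic volumes. For a fixed convex body with $C^2$ boundary, this applies for all sufficiently small $\sigma$.

## 5. A LOWER BOUND FOR THE SIMPLE FIELD COUPLER

Call a probability density $\theta$ *admissible* if $\bar p/\theta$ is bounded. At each iteration, the Simple Field Coupler of Breyer and Roberts (2002) draws $\Phi\sim\theta$ and $\xi\sim U[0,1]$. It replaces $\mathfrak X(z)$ by $\Phi$ for every $z$ such that

$$\frac{p(z,\Phi)}{\theta(\Phi)}>\xi\,\frac{p(z,\mathfrak X(z))}{\theta(\mathfrak X(z))}.$$

Coupling from the past returns the stationary field of this chain.

Poisson matching uses a homogeneous Poisson process $(T_k)$ on $(0,\infty)$ with independent marks $\Phi_k\sim\theta$. It assigns to $z$ the mark which minimizes $T_k\theta(\Phi_k)/p(z,\Phi_k)$. The law of this field depends neither on $\theta$ nor on the rate.

**Theorem 8.** *Fix $a\ge2$. Let $t=a/\sqrt{2\log d}$ and $Z=\{te_1,\dots,te_d\}\subset\mathbb R^d$, where $(e_i)$ is the standard basis. Then $W(Z)\to e^a$ as $d\to\infty$. For all $d\ge d_1(a)$ and every admissible $\theta$, the stationary field of the Simple Field Coupler satisfies*

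$$\mathbb E|\mathfrak X(Z)|\ge\tfrac1{400}\,W\log W .$$

*The same bound holds for Poisson matching.*

*Proof.* Put $R_i(y)=p(te_i,y)/\varphi(y)=\exp(ty_i-t^2/2)$ and $\mu_d=\mathbb E\max_iG_i$. Jensen's inequality and Gaussian concentration give $e^{t\mu_d-t^2/2}\le W\le e^{t\mu_d}$. Since $\mu_d\le\sqrt{2\log d}$ and $\mu_d\sim\sqrt{2\log d}$, we have $W\le e^a$ and $W\to e^a$. Set $K=e^{a-1}>2$ and $\beta=a/8$. As $\beta K/17\ge ae^a/400$, it suffices to bound the mean range below by $\beta K/17$.

*A Poisson estimate.* Let $\Xi=\{(T_k,\Phi_k)\}$ be a Poisson process of intensity $\beta\,ds\,\varphi(y)dy$ on $(0,\infty)\times\mathbb R^d$, independent of $G$. Given $(T_k)$, the events

$$A_i=\{R_i(G)>K,\ \ R_i(\Phi_k)\le T_k\text{ for all }k\}$$

depend on different coordinates. They are thus conditionally independent, with common probability

$$\pi_d=Q\Big(\frac{a-1}t+\frac t2\Big)\prod_k\Big[1-Q\Big(\frac{\log T_k}t+\frac t2\Big)\Big].$$

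Let $d\to\infty$ with $(T_k)$ fixed. The product over $T_k>1$ tends to one by dominated convergence, since $\sum_kQ(\log T_k)$ has finite mean. Writing $\Delta=\sum_{T_k<1}(\log T_k)^2$, we obtain

$$2t^2\log(d\,\pi_d)\longrightarrow a^2-(a-1)^2-\Delta\quad\text{a.s.}$$

Now $\mathbb E\Delta=2\beta=a/4$. Consequently,

$$(15)\qquad d\,\pi_d\to\infty\ \text{ a.s. on }\{\Delta<a\},\qquad\mathbb P(\Delta<a)\ge3/4 .$$

*Poisson matching.* Use $\Xi$, with $\theta=\varphi$. A point with $1<T_k\le K$ is chosen by $te_i$ whenever $R_i(\Phi_k)>K$ and $R_i(\Phi_j)\le T_j$ for all $j\ne k$. Given $(T_j)$, this happens independently for each $i$, with probability at least $\pi_d$. The number of such points has mean $\beta(K-1)$ and is independent of $\Delta$. By (15) and Fatou's lemma, the lower limit of the mean range is at least $\frac34\beta(K-1)>\beta K/17$.

*The Simple Field Coupler.* Perform the iterations at the times of a unit rate Poisson process on $\mathbb R$. This does not change the stationary law. Insert an extra iteration at time $0$, and let $\tau$ be the time for which its proposal remains in the range of the field. Proposals are a.s. distinct, so the Mecke formula and stationarity give $\mathbb E|\mathfrak X(Z)|=\mathbb E\tau$.

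Put $h=\varphi/\theta$. Changing the inserted proposal from a draw of $\theta$ to an independent Gaussian vector $G$ gives

$$(16)\qquad \mathbb E|\mathfrak X(Z)|=\mathbb E\big[\tau/h(G)\big].$$

The chain indexed by $te_i$ uses the weight function $hR_i$. Let $\kappa$ be a median of $h(G)$, and let $J$ be the set of $i$ whose state just before time $0$ has weight at most $2\kappa$. This state has law $\mathcal N(te_i,I)$, which is within total variation distance $t$ of the law of $G$. Hence

$$\mathbb P(i\in J)\ge\tfrac12-\mathbb P(R_i(G)>2)-t\ge\tfrac25$$

for large $d$, uniformly in $\theta$. It follows that $\mathbb P(|J|\ge d/5)\ge1/4$. Note that $J$ is independent of $G$.

Let $H=Kh(G)$. To each iteration $(\Phi,\xi)$ in the time interval $(0,\beta H]$, associate the point $(\xi H/h(\Phi),\Phi)$. Given $(G,J)$, these points form a Poisson process of intensity

$$\beta\,\mathbf 1\{s\le H/h(y)\}\,ds\,\varphi(y)dy .$$

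Add conditionally independent points to make the intensity $\beta\,ds\,\varphi(y)dy$. The result is a copy of $\Xi$, independent of $(G,J)$.

Suppose that $h(G)\ge\kappa$ and that $A_i$ occurs for some $i\in J$. For chain $i$, the weight of $G$ exceeds $H>2\kappa$, so $G$ is accepted. Each later proposal up to time $\beta H$ has weight at most $\xi H$, and is rejected. Therefore $\tau/h(G)\ge\beta K$.

On $\{|J|\ge d/5\}$, (15) gives

$$\mathbb P\Big(\bigcup_{i\in J}A_i\ \Big|\ J\Big)\ge1-\mathbb Ee^{-d\pi_d/5}\ge\tfrac34-o(1),$$

where the error does not depend on $\theta$. Also $\mathbb P(h(G)\ge\kappa\mid J)\ge1/2$. The two events occur together with probability at least $\frac14(\frac14-o(1))$, which exceeds $1/17$ for large $d$. The result follows from (16). $\square$

The same sets defeat every coordinatewise coupler $\mathfrak X(z)=(f_1(z_1),\dots,f_d(z_d))$. The indices $i$ with $f_i(t)\ne f_i(0)$ give distinct values. By the coupling inequality, their mean number is at least $d(1-2Q(t/2))$, which tends to infinity although $W\le e^a$.

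## 6. TOWARDS TIGHT COUPLINGS IN GENERAL

Theorem 5 does not extend to all spherically symmetric log-concave increments.

**Example: Increments uniform on a ball.** Let $B$ be the closed unit ball, let $Z$ be a cube, and let $\mathfrak X$ be finitely coupled with $\mathfrak X(z)$ uniform on $z+B$. The integral in (1) is now $W=\operatorname{vol}(Z+B)/\operatorname{vol}(B)$. Almost surely, the unit balls centred at the points of $\mathfrak X(Z)$ cover a dense subset of $Z$, and hence all of $Z$. Repeating them periodically covers $\mathbb R^d$.

Coxeter, Few and Rogers (1959) proved that a covering of $\mathbb R^d$ by equal balls has density at least $cd$, with $c>0$ absolute. Thus $|\mathfrak X(Z)|\ge cd\operatorname{vol}(Z)/\operatorname{vol}(B)$, which exceeds $cdW/2$ for large cubes.

For the Gaussian kernel we know of no compact set without a tight field. We have not proved that one always exists, and Theorem 7 does not cover planar sets or bodies with corners. Theorem 8 does not treat the Independence Field Coupler of Breyer and Roberts, which randomizes the proposal density. Lastly, our results count values and make no claim about running time, since the Threshold Coupler requires the integrals $r_z$ and the selection in Proposition 6 is not explicit.
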